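\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage{times}
\usepackage[colorlinks,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\innp}[1]{\left\langle #1 \right\rangle}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\ck}{\mathcal{K}}
\newcommand{\rr}{\mathbb{R}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Accelerated Methods and Conjugate Gradients:\\ A Proof by One Test Point}
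\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Diakonikolas and Orecchia that bounds the error of Nesterov's method, Nemirovski's methods, and conjugate gradients at once. Earlier arguments follow the minimum of a quadratic model, or the distance from its minimizer to the optimum, by expanding and recombining squared norms. We instead evaluate the model at a point where the squared norms can be discarded, so that the induction step concerns only an affine function. The proof is self-contained, treats convex and strongly convex functions together, and loses nothing in the constants.
\end{abstract}

\section{Introduction}

Three classical kinds of first-order methods improve on the worst-case rate of gradient descent. The method of conjugate gradients (CG) of Hestenes and Stiefel~\cite{HS} does so for convex quadratics. Nemirovski's methods~\cite{Nem82,NY-line,NY} do so for all smooth convex functions, at the price of a search over a plane or a line in each iteration. Nesterov's method~\cite{Nes83} needs no search.

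Diakonikolas and Orecchia~\cite[Theorem~2.3]{DO} traced all of these guarantees to two properties of the iterates: each output point makes the progress guaranteed for a gradient step, and each query point satisfies one inner product condition. For an $L$-smooth and $\mu$-strongly convex function, with $\mu=0$ allowed, they deduced that the output points $\vy_k$ obey
\begin{equation}\label{eq:DO}
f(\vy_k)-f(\vx^*)\le \min\bigg\{\frac{4}{(k+1)(k+2)},\Big(1-\sqrt{\frac{\mu}{L}}\Big)^k\bigg\}\frac{(L-\mu)\|\vx^*-\vx_0\|^2}{2}.
\end{equation}
Most of their proof is a calculation of how the minimum of a quadratic model of $f$ changes in one iteration.

In this note, we prove the same theorem without that calculation. The minimum of a quadratic with Hessian $S\mI$ can be read off from its value and gradient at any one point, and we are free to choose the point. We choose the \emph{test point} at which the gradient of the model equals the newest gradient of $f$, times its weight. At this point, it suffices to bound the previous model by its minimum and the new strong convexity term by zero. What remains is affine, and the bound it must satisfy is exactly the inner product condition.

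\subsection{Related Work}

Comparing function values with the minimum of a quadratic model is Nesterov's method of estimate sequences~\cite[Section~2.2]{Nes18}, and our proof belongs to this family. The closest works are~\cite{DO}, from which we take the model and the weights, and the line search analysis of Nesterov, Gasnikov, Guminov, and Dvurechensky~\cite[Theorem~5]{NGGD}, which contains the invariant of Lemma~\ref{lem:invariant} and the estimate of the weights that we use. All three work at the minimizer of the new model. In~\cite{Nes18,NGGD}, the minimizer is solved for and substituted back. In~\cite{DO}, the old model is re-expanded, two squared norms are merged by Jensen's inequality, and a recursion for the minimizer is substituted.

Potential function proofs~\cite{BG,AST,KV16,Liu,ZMY} make the corresponding calculation when they expand a squared distance to $\vx^*$. Geometric proofs~\cite{BLS,DFR,KV17} place it in a lemma on intersecting balls or averaged quadratics, and require $\mu>0$. Short arguments are also known in special cases, such as the change of coordinates for the convex case in~\cite[Section~4.5]{survey} and the analysis of CG in~\cite[Theorem~5.4]{Chewi}. Karimi and Vavasis~\cite{KV16,KV17} and Drori and Taylor~\cite{DT} analyzed CG-type and accelerated methods together, using the orthogonality of gradients to search spaces as we do in Section~\ref{sec:methods}.

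The test point itself has appeared before, inside the squared norm produced by Jensen's inequality in~\cite{DO} and as an auxiliary point in the work of Ghadimi and Lan~\cite{GL}. Balancing the progress of a gradient step against the loss in the lower bound is the principle of linear coupling~\cite{AO}. Our contribution is to evaluate the model at the test point, which we have not seen done for $\mu>0$. For $\mu=0$, the test point is the previous minimizer, and the argument is a rearrangement of the classical one. The gain is that the full theorem now takes no more work than this special case.

\subsection{Preliminaries}

We work in $\rr^n$ with the Euclidean norm, and fix constants $L>0$ and $0\le\mu\le L$.

\begin{definition}\label{def:class}
A differentiable function $f:\rr^n\to\rr$ is \emph{$\mu$-strongly convex and $L$-smooth} if, for all $\vx,\vu\in\rr^n$,
\[
\frac{\mu}{2}\|\vu-\vx\|^2\le f(\vu)-f(\vx)-\innp{\nabla f(\vx),\vu-\vx}\le\frac{L}{2}\|\vu-\vx\|^2.
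\]
\end{definition}

From now on, $f$ is such a function and $\vx^*$ is a minimizer of $f$. We need one fact about quadratics. If $Q$ has Hessian $S\mI$, with $S>0$, and minimizer $\vv$, then $Q(\vu)=Q(\vv)+\frac S2\|\vu-\vv\|^2$. Therefore, for every $\vu$,
\begin{equation}\label{eq:quadratic}
\nabla Q(\vu)=S(\vu-\vv)\qquad\text{and}\qquad Q(\vv)=Q(\vu)-\frac{1}{2S}\|\nabla Q(\vu)\|^2.
\end{equation}

\paragraph{Method of Conjugate Gradients}
Here $f(\vx)=\frac12\innp{\mH\vx,\vx}-\innp{\vb,\vx}$, where $\mH$ is symmetric with eigenvalues in $[\mu,L]$. After $i$ steps from $\vx_0$ in exact arithmetic, CG reaches a minimizer $\vc_i$ of $f$ over $\vx_0+\ck_i$, where
\[
\ck_0=\{\mathbf 0\},\qquad \ck_i=\mathrm{span}\{\mH^j\nabla f(\vx_0):0\le j<i\}.
\]
Since $\nabla f(\vc_i)=\nabla f(\vx_0)+\mH(\vc_i-\vx_0)$, we have $\nabla f(\vc_i)\in\ck_{i+1}$.

\section{Generic Acceleration: the Test Point Argument}

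Consider a method that queries the gradients $\vg_i=\nabla f(\vx_i)$ at points $\vx_0,\dots,\vx_k$ and outputs points $\vy_0,\dots,\vy_k$. We first recall the setting of~\cite{DO}.

\paragraph{Weights}
Iteration $i$ has a weight $a_i>0$. With $A_i=\sum_{j=0}^i a_j$ and $S_i=L-\mu+\mu A_i$, the weights are given by\footnote{For $i=0$, the equation holds because $S_0=L$. For $i\ge1$ and $\mu<L$, it has exactly one positive root $a_i$. For $\mu=L$, it has none, so only $k=0$ occurs; the theorem then says that $\vy_0$ is already optimal.}
\begin{equation}\label{eq:weights}
a_0=1,\qquad \frac{a_i^2}{S_i}=\frac{A_i}{L}\qquad(0\le i\le k).
\end{equation}

\paragraph{Upper Bound}
The first hypothesis is that
\begin{equation}\label{eq:descent}
f(\vy_i)\le f(\vx_i)-\frac{1}{2L}\|\vg_i\|^2\qquad(0\le i\le k).
\end{equation}
By smoothness, the gradient step $\vy_i=\vx_i-\frac1L\vg_i$ qualifies, as does any point with no larger function value.

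\paragraph{Lower Bound}
Let $\ell_i(\vu)=f(\vx_i)+\innp{\vg_i,\vu-\vx_i}$ be the tangent to $f$ at $\vx_i$, and define the model
\[
M_i(\vu)=\frac{L-\mu}{2}\|\vu-\vx_0\|^2+\sum_{j=0}^i a_j\Big(\ell_j(\vu)+\frac{\mu}{2}\|\vu-\vx_j\|^2\Big).
\]
This is a quadratic with Hessian $S_i\mI$; call its minimizer $\vv_i$. The second hypothesis is that, with $a_i'=a_iS_{i-1}/S_i$,
\begin{equation}\label{eq:query}
\innp{\vg_i,\,(A_{i-1}+a_i')\vx_i-A_{i-1}\vy_{i-1}-a_i'\vv_{i-1}}\le0\qquad(1\le i\le k).
\end{equation}

\subsection{The Test Point and the Rate of Convergence}

The two hypotheses keep the model above the scaled value of the output.

\begin{lemma}\label{lem:invariant}
If \eqref{eq:weights}--\eqref{eq:query} hold, then $M_i(\vv_i)\ge A_if(\vy_i)$ for $0\le i\le k$.
\end{lemma}

\begin{proof}
We use induction on $i$. It is enough to find a test point $\vw$ such that
\begin{equation}\label{eq:test}
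\nabla M_i(\vw)=a_i\vg_i\qquad\text{and}\qquad M_i(\vw)\ge A_if(\vx_i),
\end{equation}
because then \eqref{eq:quadratic}, \eqref{eq:weights}, and \eqref{eq:descent} give, in turn,
\[
M_i(\vv_i)=M_i(\vw)-\frac{a_i^2}{2S_i}\|\vg_i\|^2\ge A_i\Big(f(\vx_i)-\frac{1}{2L}\|\vg_i\|^2\Big)\ge A_if(\vy_i).
\]

For $i=0$, the point $\vw=\vx_0$ satisfies \eqref{eq:test}. For $i\ge1$, we have
\[
\nabla M_i(\vw)=S_{i-1}(\vw-\vv_{i-1})+\mu a_i(\vw-\vx_i)+a_i\vg_i.
\]
As $S_{i-1}+\mu a_i=S_i$, the first two terms cancel at $\vw=\vx_i+\frac{S_{i-1}}{S_i}(\vv_{i-1}-\vx_i)$. By induction and convexity, $M_{i-1}$ is everywhere at least $A_{i-1}f(\vy_{i-1})\ge A_{i-1}\ell_i(\vy_{i-1})$. Dropping the term $\frac{\mu a_i}{2}\|\vw-\vx_i\|^2$ and using \eqref{eq:query}, we get
\begin{align*}
M_i(\vw)&\ge A_{i-1}\ell_i(\vy_{i-1})+a_i\ell_i(\vw)\\
&=A_if(\vx_i)+\innp{\vg_i,\,A_{i-1}(\vy_{i-1}-\vx_i)+a_i'(\vv_{i-1}-\vx_i)}\;\ge\; A_if(\vx_i).\qedhere
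\end{align*}
\end{proof}

The convergence bound follows by evaluating the model at $\vx^*$.

\begin{theorem}\label{thm:main}
Let the weights be given by \eqref{eq:weights}, let the output points satisfy \eqref{eq:descent}, and let the query points satisfy \eqref{eq:query}. Then
\[
f(\vy_k)-f(\vx^*)\le\min\bigg\{\frac{4}{(k+2)^2},\Big(1-\sqrt{\frac{\mu}{L}}\Big)^k\bigg\}\frac{(L-\mu)\|\vx^*-\vx_0\|^2}{2}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:invariant} and strong convexity,
\[
A_kf(\vy_k)\le M_k(\vx^*)\le A_kf(\vx^*)+\frac{L-\mu}{2}\|\vx^*-\vx_0\|^2,
\]
so we only have to bound $1/A_k$. Since $A_i\ge1$, we have $S_i\ge L$ and $S_i\ge\mu A_i$. Hence \eqref{eq:weights} gives $a_i\ge\sqrt{A_i}$ and $a_i\ge\sqrt{\mu/L}\,A_i$. For $i\ge1$, it follows that
\[
\sqrt{A_i}-\sqrt{A_{i-1}}=\frac{a_i}{\sqrt{A_i}+\sqrt{A_{i-1}}}\ge\frac12
\qquad\text{and}\qquad
A_{i-1}=A_i-a_i\le\Big(1-\sqrt{\frac{\mu}{L}}\Big)A_i.
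\]
Starting from $A_0=1$, these yield $1/A_k\le4/(k+2)^2$ and $1/A_k\le(1-\sqrt{\mu/L})^k$.
\end{proof}

This contains \cite[Theorem~2.3]{DO}, which assumes equality in \eqref{eq:query} and concludes \eqref{eq:DO}. The points $\vv_i$ are the same as there, since the function minimized in~\cite{DO} differs from $M_i$ by a constant.

To see why the choice of point matters, observe that $M_i(\vu)$ is an affine function plus the two squares $\frac{S_{i-1}}{2}\|\vu-\vv_{i-1}\|^2$ and $\frac{\mu a_i}{2}\|\vu-\vx_i\|^2$. At $\vu=\vv_i$, these squares depend on $\vg_i$, and discarding them would double the loss $\frac{a_i^2}{2S_i}\|\vg_i\|^2$. A proof that works at $\vv_i$ therefore has to estimate them. At the test point, only their sign is needed.

\subsection{Accelerated Methods as Choices of an Affine Subspace}\label{sec:methods}

For $i\ge1$, let
\[
\vz_i=\frac{A_{i-1}\vy_{i-1}+a_i'\vv_{i-1}}{A_{i-1}+a_i'}.
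\]
Condition \eqref{eq:query} says that $\innp{\vg_i,\vx_i-\vz_i}\le0$. By first-order optimality, it holds whenever \emph{$\vx_i$ minimizes $f$ over an affine subspace containing $\vz_i$}. Any affine subspace through $\vy_{i-1}$ and $\vv_{i-1}$ is of this kind.

\paragraph{Nesterov Acceleration}
The subspace is the single point $\vz_i$. That is, $\vx_i=\vz_i$, and $\vy_i$ is the gradient step from $\vx_i$.

\paragraph{Nemirovski Acceleration with a Plane or Line Search}
In the forms given in~\cite{DO}, the plane search is over the affine hull of $\vy_{i-1}$, $\vv_{i-1}$, and either $\mathbf 0$ or $\vx_0$. The line search is over the affine hull of $\vy_{i-1}$ and $\vv_{i-1}$. In each case, $\vx_i$ is the minimizer returned by the search and $\vy_i$ is the gradient step from it, so Theorem~\ref{thm:main} applies, for $\mu>0$ as well as for $\mu=0$.

\paragraph{Method of Conjugate Gradients}
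Take $\vx_i=\vc_i$ and $\vy_i=\vc_{i+1}$. The gradient step from $\vx_i$ lies in $\vx_0+\ck_{i+1}$, over which $\vy_i$ is optimal, so \eqref{eq:descent} holds. The point $\vx_i$ minimizes $f$ over $\vx_0+\ck_i$. This subspace contains $\vy_{i-1}=\vx_i$, and it also contains
\[
\vv_{i-1}=\vx_0-\frac{\nabla M_{i-1}(\vx_0)}{S_{i-1}}=\vx_0-\frac{1}{S_{i-1}}\sum_{j=0}^{i-1}a_j\big(\vg_j+\mu(\vx_0-\vx_j)\big),
\]
because every summand lies in $\ck_i$. Thus \eqref{eq:query} holds, and Theorem~\ref{thm:main} bounds $f(\vc_{k+1})-f(\vx^*)$.\footnote{As for the other methods, $\vy_k$ uses $k+1$ gradients. The CG application in~\cite{DO} should be read with the same count: its argument gives index $0$ to the Krylov subspace that contains the first gradient step.}

\section{Conclusion}

The common convergence bound for CG and the methods of Nesterov and Nemirovski follows from evaluating a quadratic model at one point per iteration. The gradient of the model at that point accounts for the choice of weights, and its value accounts for the condition on the query points, including the coefficient $a_i'$. We do not know whether a similar choice of point shortens the analysis of methods with exactly optimal constants, such as that of Taylor and Drori~\cite{TD}.

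\end{document}
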